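# Curvature and rigidity of the Nesterov–Todd metric in kernel-based interior-point methods for symmetric cone optimization

Claude

*Autonomous unpublished manuscript*

MSC 2010 Classifications: Primary 90C25, 90C51; Secondary 53C24, 17C20.

Keywords and phrases: Symmetric cone optimization, Kernel functions, Nesterov–Todd scaling, Euclidean Jordan algebra, Curvature, Rigidity.

**Abstract** Kernel-based interior-point methods measure a step by the norm $\frac12\|d_x+d_s\|$ of its Nesterov–Todd scaling. This norm defines a Riemannian metric on the strictly feasible primal-dual set. In linear optimization the metric is flat and, up to isometry, independent of the data. We ask what it retains of a strictly feasible problem over a non-polyhedral symmetric cone. We compute its curvature on the central path and show that it is not flat on any open set. We then prove that it determines the cone, the constraints and the objective, up to cone isomorphisms and duality, in two situations. The first is that of an irreducible cone, with neither the primal nor the dual objective constant on its feasible set. The second is that of any non-polyhedral symmetric cone of dimension $n$, with almost all data having $1\le m<n$ constraints.

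## 1 Introduction

Symmetric cone optimization (SCO) places linear optimization (LO), second-order cone optimization and semidefinite optimization in a single framework. Primal-dual interior-point methods (IPMs) pass from LO to SCO through the scaling of Nesterov and Todd (NT) [11], which Faybusovich [4] expressed in Jordan algebraic terms. Vieira [14] used it to extend the kernel function (KF) approach of Bai et al. [2]. More recently, Guerdouh and Chikouche [5] analyzed the method given by the hyperbolic KF

$$\psi(t)=\frac{t^2-1}{2}-\frac1{\cosh^p(2)}\int_1^t\cosh^p\Big(\frac2x\Big)dx,\qquad p\ge1. \tag{1.1}$$

Their analysis works with two objects: the proximity function $\Psi$ and the length $\frac12\|d_x+d_s\|$ of a scaled step. The resulting estimates depend on the problem only through the rank of the cone, and the numerical tests are made on LO problems. This suggests a question.

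*How much of the problem do these two objects remember?*

For LO, they remember only the number of variables. The map $(x,s)\mapsto\sqrt{xs}$ identifies every strictly feasible set with the positive orthant and turns the length above into Euclidean length. This is the $v$-space of Jansen et al. [8]. We call the Riemannian metric defined by this length the *NT metric*. For strictly feasible problems over a non-polyhedral symmetric cone, we prove the following.

- The NT metric is not flat on any open set, whatever the data. Hence no length-preserving $v$-space exists, even locally. At the $\mu$-center, the sectional curvatures obey the sharp bound $3/(2\mu)$ in absolute value, and a signed sum of them is independent of the data (Theorem 4.2).
- The neighborhoods $\{\Psi\le\tau\}$ are convex in the $v$-space of LO. For the KF (1.1) and every $\tau\ge9$, they fail to be geodesically convex for suitable data (Proposition 4.3).
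- Under three explicit coupling conditions, every isometry onto the strictly feasible set of another problem comes from a cone isomorphism, possibly combined with duality. The metric and $\Psi$ near one $\mu$-center already determine the problem (Theorem 4.5).
- For an irreducible cone, these conditions only say that neither objective is constant, and this is necessary. For any non-polyhedral cone of dimension $n$, they hold for almost all data with $1\le m<n$ constraints (Theorem 4.6).

For example, if one three-dimensional second-order cone is coupled generically to a linear program of any size, the whole linear program can be recovered from the metric.

The closest earlier works are those of Sturm and Zhang [13], who defined semidefinite weighted centers through the eigenvalues of the scaled point, and of Hauser [6], who studied the flow of the NT direction and obtained generalized weighted centers from it. Section 3 is preparatory and close in spirit to these papers. Nesterov and Todd [12] and Kakihara et al. [9] studied a different metric, given by the Hessian of the barrier. For matrices, when the constraints fix $x=e$, the NT metric belongs to the family considered by Hiai and Petz [7]. Our Lemma 4.4 is an analogue of the classical fact that the curvature of a hypersurface usually determines its second fundamental form up to sign [10]. We know of no earlier curvature formula or rigidity theorem for the NT metric of a general feasible set.

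Section 2 collects the algebraic tools and defines the metric. Section 3 describes its connection and its distances. Section 4 contains the results on curvature, convexity and rigidity. Section 5 gives non-rigid examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebra

The standard facts in this subsection can be found in [3]. Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle a,u\rangle=\operatorname{tr}(a\circ u)$. We write $L(a)u=a\circ u$ and $P(a)=2L(a)^2-L(a^2)$. The trace of a linear operator is denoted by $\operatorname{Tr}$. The ordered eigenvalue vectors satisfy (see [1])

$$\|\lambda(a)-\lambda(u)\|\le\|a-u\|. \tag{2.1}$$

The algebra is an orthogonal sum of simple ideals $\mathcal J_k$, called *blocks*, with identities $e_k$, dimensions $n_k$ and ranks $r_k$. A block is a *half-line block* if $r_k=1$, and is *curved* otherwise. Thus $\mathcal K$ is polyhedral exactly when no block is curved. We put

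$$Z=\operatorname{span}\{e_k\},\qquad N_k=\{a\in\mathcal J_k:\operatorname{tr}a=0\},\qquad N=\bigoplus_kN_k=Z^\perp,$$

and let $\pi_k$ and $\pi_N$ be the orthogonal projections onto $N_k$ and $N$.

If $a=\sum\lambda_ic_i$ is a spectral decomposition, then $L(a)$ acts on the Peirce space $\mathcal J_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$. Within a curved block, the spaces $\mathcal J_{ij}$ with $i\ne j$ have a common dimension $d_k\ge1$. We set $\nu_k=1+d_k(r_k-2)/4$.

A derivation $\delta$ of $\mathcal J$ is skew-symmetric, preserves each block, vanishes on $Z$, and satisfies $\delta L(a)-L(a)\delta=L(\delta a)$. For a Jordan frame, the identity $\delta c_i=2c_i\circ\delta c_i$ gives $\langle\delta c_i,c_j\rangle=0$ for all $i,j$. Therefore

$$\langle\delta a,u\rangle=0\quad\text{whenever $a$ and $u$ share a Jordan frame.} \tag{2.2}$$

The Lie algebra of the linear automorphism group of $\mathcal K$ consists of the operators $\delta+L(a)$. The operator

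$$[a,u]:=L(a)L(u)-L(u)L(a)$$

is a derivation, and we denote its restriction to $\mathcal J_k$ by $[a,u]_k$. Define

$$B(a,u,a',u')=\langle[a,u]u',a'\rangle=\langle a\circ a',u\circ u'\rangle-\langle a\circ u',u\circ a'\rangle .$$

Then $B=\sum_kB_k$, where $B_k$ is the same form evaluated on the components in $\mathcal J_k$. Only curved blocks contribute.

**Lemma 2.1.** *The following hold.*

*(i) If $\delta$ is a derivation of a curved block $\mathcal J_k$, extended by zero, then $\operatorname{Tr}(\delta[a,u])=\nu_k\langle\delta a,u\rangle$. Consequently,*

$$B_k(a,u,a',u')=\nu_k^{-1}\operatorname{Tr}\big([a,u]_k^*\,[a',u']_k\big).$$

*(ii) $|B(a,u,a',u')|\le\frac12\|a\|\|u\|\|a'\|\|u'\|$.*

*(iii) For every orthonormal basis $(f_i)$ of $\mathcal J$,*

$$\sum_{i,j}B(f_i,f_j,f_i,f_j)=\frac14\sum_{k\ \mathrm{curved}}d_kr_k(n_k-1).$$

*Proof.* For $a\in\mathcal J_k$, the Peirce decomposition gives

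$$\operatorname{Tr}L(a)^2=\nu_k\|a\|^2+\frac{d_k}4(\operatorname{tr}a)^2.$$

Polarizing and using $\operatorname{tr}\delta a=0$, we obtain

$$\operatorname{Tr}(\delta[a,u])=\operatorname{Tr}\big(L(\delta a)L(u)\big)=\nu_k\langle\delta a,u\rangle .$$

Applying this to the derivation $[a,u]_k$ and the pair $a',u'$ completes (i).

Next, $B(a,u,a,u)=\langle(L(a^2)-L(a)^2)u,u\rangle$. The operator in this formula acts on $\mathcal J_{ij}$ as multiplication by $(\lambda_i-\lambda_j)^2/4\le\|a\|^2/2$. By (i), the Cauchy–Schwarz inequality applies to $B$, and (ii) follows.

The trace of the same operator on a curved block is

$$\frac{d_k}4\sum_{i<j}(\lambda_i-\lambda_j)^2=\frac{d_kr_k}4\|\pi_ka\|^2 .$$

Summing over the blocks and over $a=f_1,\dots,f_n$ gives (iii). □

**Lemma 2.2.** *Let $U$ be an orthogonal operator on $\mathcal J$ that commutes with every derivation. Then $U$ preserves each $N_k$. On a curved block, its restriction $U_k$ to $N_k$ is $\pm I$ if $n_k>3$, and is a rotation of the plane $N_k$ if $n_k=3$.*

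*Proof.* We use the classification of simple algebras [3, Chapter V]. If $r_k=2$, the derivations act on $N_k$ as $\mathfrak{so}(N_k)$. If $r_k\ge3$, then $N_k$ is the traceless symmetric square for $\mathfrak{so}(r_k)$, the adjoint representation of $\mathfrak{su}(r_k)$, the real form of the primitive exterior square for $\mathfrak{sp}(r_k)$, or the 26-dimensional representation of $\mathfrak f_4$. All these representations are nontrivial and irreducible. They are absolutely irreducible, except for $\mathfrak{so}(2)$ on the plane.

In particular, $N_k$ is spanned by the images of the derivations of $\mathcal J_k$, so $U$ preserves it. Schur's lemma gives the rest. □

### 2.2 Primal-dual scaling for SCO

Consider the pair

$$(P)\quad\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\},$$

where $A:\mathcal J\to\mathbb R^m$ is onto. **Every problem in this paper is assumed to satisfy the interior-point condition (IPC)**, that is, to have a feasible pair $(x^0,s^0)\in\mathring{\mathcal K}\times\mathring{\mathcal K}$. With $\mathcal L=\ker A$, the strictly feasible set is

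$$\mathcal F=\{(x,s)\in\mathring{\mathcal K}\times\mathring{\mathcal K}:\ x\in x^0+\mathcal L,\ s\in s^0+\mathcal L^\perp\}.$$

It is a connected manifold of dimension $n$. Any subspace $\mathcal L$ and any interior pair $(x^0,s^0)$ arise from some problem. For each $\mu>0$, the set $\mathcal F$ contains exactly one point $z_\mu$ with $x\circ s=\mu e$, called the $\mu$-center.

For $z=(x,s)\in\mathcal F$, the NT scaling point is the unique $w\in\mathring{\mathcal K}$ with $P(w)s=x$ [4, 11]. It depends analytically on $z$. For a tangent vector $(\Delta x,\Delta s)\in\mathcal L\times\mathcal L^\perp$, put

$$h=P(w)^{1/2},\qquad v=h^{-1}x=hs,\qquad d_x=h^{-1}\Delta x,\qquad d_s=h\Delta s .$$

Unlike [5], we do not divide by $\sqrt\mu$. Thus $z=z_\mu$ if and only if $v=\sqrt\mu\,e$. The two proximity measures of [5] become

$$\Psi_\mu(z)=\sum_{i=1}^r\psi\big(\lambda_i(v)/\sqrt\mu\big),\qquad\sigma=\tfrac12\|\psi'(v/\sqrt\mu)\| ,$$

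and the search direction is defined by $d_x+d_s=-\sqrt\mu\,\psi'(v/\sqrt\mu)$. We use the following properties of (1.1), established in [5, Sections 3 and 4.1]:

$$\psi(1)=\psi'(1)=0,\qquad\psi''\ge1,\qquad\psi'''<0,\qquad\psi(t)\le\frac{t^2-1}2\ \ (t\ge1). \tag{2.3}$$

The vectors $d_x$ and $d_s$ range over $\bar{\mathcal L}=h^{-1}\mathcal L$ and $\bar{\mathcal L}^\perp$, respectively. Let $R$ be the symmetric orthogonal operator equal to $I$ on $\bar{\mathcal L}$ and to $-I$ on $\bar{\mathcal L}^\perp$. The one-form

$$\xi=\tfrac12(d_x+d_s)$$

maps each tangent space isomorphically onto $\mathcal J$, and $R\xi=\frac12(d_x-d_s)$.

**Definition 2.3.** The *NT metric* on $\mathcal F$ is

$$g=\|\xi\|^2=\tfrac14\big(\langle\Delta x,P(w)^{-1}\Delta x\rangle+\langle\Delta s,P(w)\Delta s\rangle\big).$$

From now on we identify tangent vectors with elements of $\mathcal J$ through $\xi$. Then $g$ is the inner product of $\mathcal J$.

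**Definition 2.4.** Let $\mathcal F'$ be the strictly feasible set of a second problem, over an algebra $\mathcal J'$. An *equivalence* is a bijection $\mathcal F\to\mathcal F'$ of one of the forms

$$(x,s)\mapsto(Mx,(M^*)^{-1}s),\qquad(x,s)\mapsto((M^*)^{-1}s,Mx),$$

where $M:\mathcal J\to\mathcal J'$ is a composition of a Jordan isomorphism and quadratic representations of interior points. A problem is *rigid* if every Riemannian isometry of $\mathcal F$ onto the strictly feasible set of any SCO problem is an equivalence.

Equivalences are isometries. Indeed, $P(Mw)=MP(w)M^*$, and exchanging $x$ with $s$ replaces $w$ by $w^{-1}$. This exchange leaves $v$ and $\xi$ unchanged and replaces $R$ by $-R$.

## 3 The NT metric and its properties

Since $h$ is an automorphism of $\mathcal K$, we can write

$$h^{-1}dh=\gamma+L(\omega),$$

where the one-form $\gamma$ takes values in the derivations and $\omega$ takes values in $\mathcal J$. The connection $D=d+\gamma$ preserves the inner product and the Jordan product. Let $F$ be its curvature and $T$ its torsion.

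**Lemma 3.1.** *For all tangent vectors $a,u$, one has*

$$D_av=a,\qquad\omega(a)=L(v)^{-1}Ra, \tag{3.1}$$

$$F(a,u)=-[\omega(a),\omega(u)],\qquad T(a,u)=F(a,u)v, \tag{3.2}$$

$$D_aR=R\,L(\omega(a))\,R-L(\omega(a)). \tag{3.3}$$

*Proof.* Differentiating $x=hv$ and $s=(h^*)^{-1}v$ gives

$$d_x=Dv+\omega\circ v,\qquad d_s=Dv-\omega\circ v .$$

The half-sum and half-difference of these equations are (3.1).

The skew-symmetric part of the Maurer–Cartan equation for $h^{-1}dh$ is the first formula of (3.2). Since $\xi=Dv$, the torsion is $D\xi=Fv$.

If $u=h^{-1}l$ with a fixed $l\in\mathcal L$, then $Ru=u$ and $Du=-L(\omega)u$. Hence $(DR)u=(R-I)L(\omega)u$. If $u=h^*l$ with a fixed $l\in\mathcal L^\perp$, then $Ru=-u$ and $Du=L(\omega)u$. Hence $(DR)u=-(R+I)L(\omega)u$. Both formulas agree with (3.3). □

The Levi-Civita connection of $g$ is $\nabla=D+S$, where

$$2\langle S_au,u'\rangle=-\langle T(a,u),u'\rangle+\langle T(u,u'),a\rangle-\langle T(u',a),u\rangle .$$

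Indeed, each $S_a$ is skew-symmetric and $S_au-S_ua=-T(a,u)$. In particular,

$$\langle S_aa,u\rangle=\langle T(a,u),a\rangle . \tag{3.4}$$

Derivations vanish on $Z$, so (3.2) shows that

$$T=0\ \text{ and }\ S=0\quad\text{at every point where }v\in Z. \tag{3.5}$$

**Lemma 3.2.** *For $\alpha,\beta>0$, the set $\{z\in\mathcal F:\lambda_{\min}(v)\ge\alpha,\ \|v\|\le\beta\}$ is compact.*

*Proof.* From $\langle x-x^0,s-s^0\rangle=0$ we get

$$\langle x,s^0\rangle+\langle x^0,s\rangle=\|v\|^2+\langle x^0,s^0\rangle,$$

so the set is bounded. Moreover, $\det x\det s=(\det v)^2\ge\alpha^{2r}$, so its limit points are strictly feasible. □

Along a curve $z(t)$, let $\Pi(t)$ denote $D$-parallel transport from time $0$. It is a Jordan automorphism. By (3.1), the curve $\hat v=\Pi^{-1}v$ in $\mathcal J$ satisfies

$$\lambda(\hat v)=\lambda(v),\qquad\frac{d\hat v}{dt}=\Pi^{-1}\dot z . \tag{3.6}$$

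**Lemma 3.3.** *Let $z\in\mathcal F$, and let $a$ share a Jordan frame with $v=v(z)$. The geodesic of $g$ starting at $z$ with velocity $a$ exists as long as $v+ta\in\mathring{\mathcal K}$. Along it, $\hat v(t)=v+ta$.*

*Proof.* Consider the curve with $D_t\dot z=0$ and $\dot z(0)=a$. By (3.6), it has $\hat v(t)=v+ta$. Its speed is constant, so Lemma 3.2 gives its existence on the stated interval. At each time, its velocity $\Pi a$ shares a frame with $\Pi(v+ta)$. By (2.2), (3.2) and (3.4), we have $S_{\dot z}\dot z=0$. Hence $\nabla_t\dot z=0$. □

The next theorem shows that the eigenvalues of $v$ can be read from the metric alone.

**Theorem 3.4.** *For $z\in\mathcal F$, the following hold.*

*(i) $\operatorname{dist}(z,z_\mu)=\|v-\sqrt\mu\,e\|$.*

*(ii) The closed ball of radius $t$ around $z$ is compact if and only if $t<\lambda_{\min}(v)$.*

*(iii) For $t>0$, the squared distance from $z$ to $\{\lambda_{\min}\ge t\}$ is $\sum_i\max(t-\lambda_i(v),0)^2$.*

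*Consequently, every isometry $\mathcal F\to\mathcal F'$ preserves the rank, the eigenvalues of $v$, and all the functions $\Psi_\mu$.*

*Proof.* By (2.1) and (3.6), the map $z\mapsto\lambda(v)$ is 1-Lipschitz. This gives the lower bounds in (i) and (iii). Lemma 3.3 gives the upper bounds, with $a=\sqrt\mu\,e-v$ and $a=\sum_i\max(t-\lambda_i,0)c_i$, respectively.

If $t<\lambda_{\min}(v)$, the ball is compact by the Lipschitz property and Lemma 3.2. Otherwise, apply Lemma 3.3 with $a=-c_i$, where $c_i$ belongs to the smallest eigenvalue. This produces points of the ball at which the positive continuous function $\lambda_{\min}$ tends to $0$. So the ball is not compact.

By (ii), an isometry preserves $\lambda_{\min}$. It therefore preserves the function of $t$ in (iii). Away from the eigenvalues, the second derivative of this function is twice the number of eigenvalues below $t$. □

**Remark 3.5.** By (3.6), $\operatorname{grad}\Psi_\mu=\mu^{-1/2}\psi'(v/\sqrt\mu)$. The search direction of [5] is therefore $-\frac\mu2\operatorname{grad}\Psi_\mu$, and its length is $\sqrt\mu\,\sigma$.

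For LO there are no nonzero derivations, so $\xi=dv$. The map $v:\mathcal F\to\mathbb R^n_{++}$ is then a local isometry. It is proper by Lemma 3.2, hence a covering, hence a global isometry. This recovers the classical $v$-space.

The last lemma of this section will supply isometries that are not equivalences.

**Lemma 3.6.** *Let $\rho_k$ be smooth positive functions on $\mathcal F$, one for each block. If the map $(x_k,s_k)\mapsto(x_k/\rho_k,\rho_ks_k)$ is a diffeomorphism onto a strictly feasible set $\mathcal F'$, then it is an isometry.*

*Proof.* On $\mathcal J_k$, the map replaces $h$ by $h/\rho_k$. Hence it replaces $d_x$ by $d_x-v_k\,d\log\rho_k$, and $d_s$ by $d_s+v_k\,d\log\rho_k$. Their sum is unchanged. □

## 4 Analysis of the metric

### 4.1 Curvature along the central path

Let $\operatorname{Rm}$ be the curvature of $\nabla$, and put $\kappa(a,u)=\langle\operatorname{Rm}(a,u)u,a\rangle$. For orthonormal $a,u$, this is the sectional curvature.

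**Lemma 4.1.** *At a point where $v=\sum_k\alpha_ke_k\in Z$, one has*

$$\kappa(a,u)=-3B_v(Ra,Ru,a,u),\qquad B_v:=\sum_k\alpha_k^{-2}B_k .$$

*Proof.* By (3.5), at this point

$$\operatorname{Rm}(a,u)=F(a,u)+(D_aS)_u-(D_uS)_a .$$

The covariant derivatives of $F$ take values in the derivations, which annihilate $v$. Thus (3.1) and (3.2) give $(D_{u'}T)(a,u)=F(a,u)u'$.

By (3.4) and the skew-symmetry of $S_a$,

$$\langle S_uu,a\rangle=\langle T(u,a),u\rangle,\qquad\langle S_au,a\rangle=-\langle T(a,u),a\rangle .$$

Differentiating these tensor identities, we find

$$\langle(D_aS)_uu,a\rangle=\langle F(u,a)a,u\rangle=\langle F(a,u)u,a\rangle,\qquad\langle(D_uS)_au,a\rangle=-\langle F(a,u)u,a\rangle .$$

Hence $\kappa(a,u)=3\langle F(a,u)u,a\rangle=-3B(\omega(a),\omega(u),a,u)$. Finally, $L(v)^{-1}$ is multiplication by $\alpha_k^{-1}$ on $\mathcal J_k$. □

**Theorem 4.2.** *At the $\mu$-center of any SCO problem,*

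$$\kappa(a,u)=\frac3\mu\Big(\langle Ra\circ u,Ru\circ a\rangle-\langle Ra\circ a,Ru\circ u\rangle\Big).$$

*Moreover, the following hold.*

*(i) The sectional curvatures at $z_\mu$ lie in $[-\frac3{2\mu},\frac3{2\mu}]$. Over every non-polyhedral cone, each endpoint is attained for suitable data.*

*(ii) If $(f_i)$ is an orthonormal basis with $Rf_i=\varepsilon_if_i$ at $z_\mu$, then*

$$\sum_{i\ne j}\varepsilon_i\varepsilon_j\,\kappa(f_i,f_j)=-\frac3{4\mu}\sum_{k\ \mathrm{curved}}d_kr_k(n_k-1).$$

*(iii) The NT metric is flat on some nonempty open set if and only if $\mathcal K$ is polyhedral.*

*Proof.* The formula is Lemma 4.1 with $\alpha_k=\sqrt\mu$. The bound in (i) and the identity (ii) follow from Lemma 2.1.

For sharpness, take orthogonal primitive idempotents $c_1,c_2$ in a curved block, $a=(c_1-c_2)/\sqrt2$, and a unit vector $u\in\mathcal J_{12}$. Then $B(a,u,a,u)=\frac12$. Choose $x^0=s^0=\sqrt\mu\,e$, and choose $\mathcal L$ so that $Ra=a$ and $Ru=\pm u$.

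The metric is analytic and $\mathcal F$ is connected. If it is flat on an open set, it is therefore flat at $z_\mu$, and (ii) shows that no block is curved. The converse is Remark 3.5. □

### 4.2 Convexity of the proximity function

In this subsection we take $\mu=1$, which can be arranged by rescaling $b$ and $c$, and write $\Psi=\Psi_1$. For LO, the inequality $\psi''\ge1$ gives $\operatorname{Hess}\Psi\ge g$ everywhere. For other cones, convexity is guaranteed only near the center.

**Proposition 4.3.** *Let $\psi$ be the KF (1.1).*

*(i) For every SCO problem, $\operatorname{Hess}\Psi\ge\frac12g$ at all points where $\sigma\le\frac14$.*

*(ii) For every non-polyhedral $\mathcal K$ and every $\tau\ge9$, there is a problem over $\mathcal K$ with one constraint for which $\{\Psi\le\tau\}$ is not geodesically convex.*

*Proof.* Put $\zeta=\psi'(v)$, and let $H_v$ be the Euclidean Hessian of $v\mapsto\operatorname{tr}\psi(v)$. On the Peirce space $\mathcal J_{ij}$ of $v$, it acts as the divided difference of $\psi'$ at $\lambda_i,\lambda_j$ (see [1]). In particular, $H_v\ge I$.

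Along a geodesic with initial velocity $a$, formula (3.6) gives $\hat v'(0)=a$ and $\hat v''(0)=-S_aa$. Using (3.2) and (3.4), we obtain

$$\operatorname{Hess}\Psi(a,a)=\langle H_va,a\rangle+B(\omega(a),\omega(\zeta),a,v). \tag{4.1}$$

For (i), the last argument of $B$ may be replaced by $v-e$. By (2.3), $\|v-e\|\le\|\zeta\|=2\sigma\le\frac12$, so $\|L(v)^{-1}\|\le2$. Lemma 2.1(ii) now bounds the absolute value of the last term in (4.1) by $\frac12\|a\|^2$.

For (ii), let $\lambda>1$ solve $\psi(\lambda)=\tau$. By (2.3), $\lambda\ge\sqrt{19}>2+\sqrt5$. Take orthogonal primitive idempotents $c_1,c_2$ in a curved block and a unit vector $a\in\mathcal J_{12}$. Set

$$x^0=s^0=e+(\lambda-1)c_1,\qquad\mathcal L=(c_1-c_2)^\perp .$$

At $(x^0,s^0)$ we have $w=e$, $\Psi=\tau$, $Ra=a$ and $Rc_1=c_2$. Therefore

$$\omega(a)=\frac{2a}{\lambda+1},\qquad\omega(\zeta)=\psi'(\lambda)c_2,\qquad B(a,c_2,a,v)=\frac{1-\lambda}4 .$$

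Substitution in (4.1) yields

$$\operatorname{Hess}\Psi(a,a)=\psi'(\lambda)\left(\frac1{\lambda-1}-\frac{\lambda-1}{2(\lambda+1)}\right)<0 .$$

Since $a\perp\zeta$, a short geodesic with midpoint $(x^0,s^0)$ and velocity $a$ has $\Psi<\tau$ at both ends. Move its midpoint slightly in the direction $\zeta$. This gives a uniquely minimizing geodesic whose ends lie in $\{\Psi\le\tau\}$ and whose midpoint does not. □

### 4.3 Recovering the problem from the metric

The curvature in Lemma 4.1 is quadratic in $R$. The next lemma shows that it determines $R$ up to an operator of the kind described in Lemma 2.2.

**Lemma 4.4.** *Let $v\in Z\cap\mathring{\mathcal K}$, and let $R,R'$ be symmetric orthogonal operators such that*

$$B_v(Ra,Ru,a,u)=B_v(R'a,R'u,a,u)\qquad\text{for all }a,u\in\mathcal J.$$

*Then $U=R'R$ commutes with every derivation.*

*Proof.* For operators $Q,Q'$ and an orthonormal basis $(f_i)$, define

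$$E(Q,Q')=\sum_{i,j}B_v(Qf_i,Qf_j,Q'f_i,Q'f_j).$$

This number is symmetric in $Q,Q'$ and independent of the basis. If $Q$ is symmetric, we may use an eigenbasis $Qf_i=q_if_i$. The hypothesis then gives

$$E(R,Q)=\sum_{i,j}q_iq_jB_v(Rf_i,Rf_j,f_i,f_j)=E(R',Q).$$

Taking $Q=R$ and $Q=R'$, we get $E(R,R)-2E(R,R')+E(R',R')=0$. By Lemma 2.1(i), this reads

$$\sum_{k\ \mathrm{curved}}\frac1{\alpha_k^2\nu_k}\sum_{i,j}\big\|[Rf_i,Rf_j]_k-[R'f_i,R'f_j]_k\big\|_{\mathrm{HS}}^2=0,$$

where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. Hence $[Ra,Ru]=[R'a,R'u]$ for all $a,u$. Equivalently, $[a,u]=[Ua,Uu]$.

Now let $\delta$ be a derivation of one block. Lemma 2.1(i) gives $\langle\delta a,u\rangle=\langle\delta Ua,Uu\rangle$, so $U^*\delta U=\delta$. Every derivation is a sum of such derivations. □

Lemma 4.4 says nothing about the action of $U$ on $Z$, which contains all the half-line blocks. We recover this part by differentiating the curvature in the directions of $Z$.

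Suppose that $\mathcal K$ is not polyhedral. For curved blocks, put $R_{lk}=\pi_lR|_{N_k}$. We impose the following conditions on the operator $R$ at one $\mu$-center.

- **(C1)** $Re\ne\pm e$.
- **(C2)** The graph on the curved blocks, in which $k$ and $l$ are adjacent when $R_{lk}\ne0$, is connected. In addition, some curved block has $n_k>3$ or $\operatorname{Tr}R_{kk}\ne0$.
- **(C3)** The vectors $\pi_NRe_i$, where $i$ runs over the half-line blocks, are nonzero and pairwise distinct.

At $z_\mu=(x_\mu,s_\mu)$, the equality $Re=e$ means $x_\mu\in\mathcal L$, and $Re=-e$ means $s_\mu\in\mathcal L^\perp$. So (C1) says that $b\ne0$ and $c\notin\operatorname{range}A^T$. In other words, neither objective is constant on its feasible set.

**Theorem 4.5.** *Let $\mathcal K$ be non-polyhedral, and suppose that (C1)–(C3) hold at $z_\mu$. Let $\mathcal F'$ be the strictly feasible set of any SCO problem. Let $\phi$ be an isometry from a connected open neighborhood of $z_\mu$ onto an open subset of $\mathcal F'$, and suppose that $\phi$ preserves $\Psi_\mu$. Then $\phi$ is the restriction of an equivalence.*

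*In particular, the problem is rigid.*

*Proof.* The last assertion follows from the first, because a global isometry preserves $\Psi_\mu$ by Theorem 3.4. We prove the first in four steps. Primes on $R$, $h$, $\mathcal L$ and $\mathcal J$ refer to the second problem.

*Step 1: the algebras are isomorphic.* The $\mu$-center is the only zero of $\Psi_\mu$, so $\phi$ maps $z_\mu$ to the $\mu$-center of $\mathcal F'$. Its differential there is an orthogonal map $\Phi:\mathcal J\to\mathcal J'$.

Every $a$ shares a frame with $e$, and $\phi$ maps geodesics to geodesics. Lemma 3.3 therefore gives, for small $t$,

$$\operatorname{tr}\psi(e+ta)=\operatorname{tr}\psi(e'+t\Phi a).$$

Since $\psi'''(1)\ne0$, differentiating three times yields $\operatorname{tr}a^3=\operatorname{tr}(\Phi a)^3$. By polarization, $\Phi$ preserves the form $\langle a\circ u,u'\rangle$. Being orthogonal, it is a Jordan isomorphism. We use it to identify $\mathcal J'$ with $\mathcal J$, so that $d\phi=I$ at $z_\mu$.

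*Step 2: the two operators agree on $N$, up to one sign.* Fix $q\in Z$. Consider the geodesic from $z_\mu$ with velocity $q$, and its image under $\phi$. By Lemma 3.3, both have $\hat v(t)=\sqrt\mu\,e+tq\in Z$. By (3.5), $\nabla=D$ along both curves. Since an isometry commutes with Levi-Civita transport, $d\phi$ remains the identity in the $D$-parallel frames.

Let $R(t)$ and $R'(t)$ be the two operators expressed in these frames. The curvatures agree, so Lemmas 4.1 and 4.4 show that $U(t)=R'(t)R(t)$ commutes with all derivations. Thus Lemma 2.2 applies to $U(t)$. The symmetry of $R'$ gives $R'=UR=RU^*$, and hence

$$U_lR_{lk}=R_{lk}U_k^* . \tag{4.2}$$

Condition (C2) persists for small $t$. Let $k$ be the block singled out in it. If $n_k>3$, then $U_k=\pm I$. If $n_k=3$, write $U_k=\cos\vartheta\,I+\sin\vartheta\,J$, where $J$ is a quarter turn. Then (4.2) with $l=k$ gives

$$0=\sin\vartheta\,(JR_{kk}+R_{kk}J)=\sin\vartheta\,(\operatorname{Tr}R_{kk})\,J,$$

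so again $U_k=\pm I$.

By continuity, the sign is the one at $t=0$, which does not depend on $q$. After exchanging $x$ and $s$ in the second problem if necessary, we may assume $U_k=I$. If $R_{lk}\ne0$, then (4.2) shows that $U_l$ fixes a nonzero vector, so $U_l=I$ by Lemma 2.2. By connectedness, $U(t)=I$ on $N$. Therefore

$$R(t)a=R'(t)a\qquad\text{for all }a\in N\text{ and all small }t. \tag{4.3}$$

*Step 3: the two operators agree on $\mathcal J$.* Now let $R,R'$ denote the values at $t=0$, and let $Y$ be the range of the symmetric operator $R-R'$. By (4.3),

$$N\subset Y^\perp=\ker(R-R'),\qquad Y=(R-R')Z\subset Z .$$

If $Ru=R'u$, then $R'(Ru)=u=R(Ru)$. Hence $Y^\perp$ and $Y$ are invariant under $R$.

Differentiate (4.3) at $t=0$, using (3.3) and $\omega(q)=Rq/\sqrt\mu$. For $a\in N$ and $q\in Z$, this gives

$$R(Rq\circ Ra)-Rq\circ a=R'(R'q\circ Ra)-R'q\circ a .$$

Take the inner product with $Ru=R'u$, where $u\in Y^\perp$, and put $\eta=(R-R')q$. We obtain $\langle\eta\circ Ra,u\rangle=\langle\eta\circ a,Ru\rangle$. Write $\eta=\sum_i\eta_ie_i$. If $a\in N_k$, then $\eta\circ a=\eta_ka$. Therefore

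$$(\eta-\eta_ke)\circ Ra\in Y\qquad\text{for all }\eta\in Y,\ a\in N_k. \tag{4.4}$$

Since $Y\subset Z$, applying $\pi_l$ to (4.4) gives $(\eta_l-\eta_k)R_{lk}=0$. By (C2), the coefficients of $\eta$ on the curved blocks have a common value $\eta_*$.

Let $\mathcal I$ be the set of half-line blocks. By (C3), there is $a\in N$ such that the numbers $\beta_i=\langle Ra,e_i\rangle$, $i\in\mathcal I$, are nonzero and distinct. Summing (4.4) over the components of $a$ shows that

$$\sum_{i\in\mathcal I}\beta_i(\eta_i-\eta_*)e_i\in Y .$$

This element vanishes on the curved blocks. Applying the same operation repeatedly, we find

$$\sum_{i\in\mathcal I}\beta_i^{\,j}(\eta_i-\eta_*)e_i\in Y\qquad\text{for all }j\ge1 .$$

These elements are orthogonal to $Ra$, because $Ra\in Y^\perp$. Hence

$$\sum_{i\in\mathcal I}\beta_i^{\,j+1}(\eta_i-\eta_*)=0\qquad\text{for all }j\ge1.$$

By the Vandermonde determinant, $\eta_i=\eta_*$ for all $i\in\mathcal I$. Thus $Y\subset\mathbb Re$. If $Y=\mathbb Re$, the invariance of $Y$ under $R$ contradicts (C1). So $Y=0$ and $R=R'$.

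*Step 4: conclusion.* Let $h,h'$ be the scalings at the two $\mu$-centers, and put $M=h'h^{-1}$. The map $(x,s)\mapsto(Mx,(M^*)^{-1}s)$ sends one center to the other. Since $R=R'$, we have $M\mathcal L=\mathcal L'$, so this map is an equivalence. It preserves $d_x$ and $d_s$ at $z_\mu$, so its differential there is $I$. Two isometries on a connected domain coincide if they have the same value and differential at one point. Hence $\phi$ is the restriction of this equivalence. □

We can now state the main result in terms of the original data.

**Theorem 4.6.** *Consider SCO problems that satisfy the IPC.*

*(i) If $\mathcal K$ is irreducible of rank at least $2$, a problem is rigid if and only if $b\ne0$ and $c\notin\operatorname{range}A^T$.*

*(ii) If $\mathcal K$ is any non-polyhedral symmetric cone and $1\le m<n$, the data $(A,b,c)$ of the non-rigid problems form a set of Lebesgue measure zero.*

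*Proof.* (i) Assume (C1). There is only one block, so (C3) is vacuous and (C2) needs checking only for $n=3$. In that case

$$\operatorname{Tr}R_{11}=\operatorname{Tr}R-\tfrac12\langle Re,e\rangle .$$

The first term is an odd integer, and the second has absolute value less than $1$ by (C1). So (C2) holds, and Theorem 4.5 applies.

Conversely, suppose that (C1) fails. After an equivalence, we may assume that $z_1=(e,e)$ and $e\in\mathcal L$. Let $\mathcal F'$ be defined by the pair $(e,e)$ and the subspace $\mathcal L\cap e^\perp$. The map

$$(x,s)\mapsto(x',s')=(x/\rho,\rho s),\qquad\rho=\frac{\operatorname{tr}x}r,$$

is a diffeomorphism $\mathcal F\to\mathcal F'$, whose inverse is obtained from $\rho=\operatorname{tr}s'/r$. It is an isometry by Lemma 3.6. If $\dim\mathcal L\ge2$, its first component is not affine. If $\dim\mathcal L=1$, then $\mathcal L^\perp\ne0$ and its second component is not affine. So it is not an equivalence.

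(ii) Let $\bar A:\mathcal J\to\mathbb R^m$ be onto, $w\in\mathring{\mathcal K}$ and $y\in\mathbb R^m$. The data

$$A=\bar AP(w)^{-1/2},\qquad b=\bar Ae,\qquad c=A^Ty+w^{-1}$$

have 1-center $(w,w^{-1})$, and all data satisfying the IPC arise in this way. This parametrization is a smooth map between open sets of equal dimension, so it maps null sets to null sets. At the 1-center,

$$R=I-2\bar A^T(\bar A\bar A^T)^{-1}\bar A$$

is a rational function of $\bar A$. By Theorem 4.5, it suffices to show that none of the following finitely many functions vanishes identically:

$$Re\pm e,\qquad R_{lk},\qquad\pi_NRe_i,\qquad\pi_NR(e_i-e_j)\ \ (i\ne j),\qquad\operatorname{Tr}R_{kk}\ \ (n_k=3).$$

Since $1\le m<n$, for any unit vectors $a,u$ there is a subspace of dimension $n-m$ that contains $a+u$ and is orthogonal to $a-u$. Its operator $R$ maps $a$ to $u$. This settles the first four families.

For the last family, $n\ge3$ implies that $m\ge2$ or $n-m\ge2$. We can therefore place the plane $N_k$ inside one eigenspace of $R$, which gives $\operatorname{Tr}R_{kk}=\pm2$. □

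## 5 Examples

The following examples show that, for reducible cones, (C1) alone does not imply rigidity.

**Example 5.1.** For the direct sum of two problems, $\mathcal F$ is a Riemannian product. Exchanging $x$ and $s$ in the second summand only is an isometry. It preserves $\xi$ and replaces $R=R_1\oplus R_2$ by $R_1\oplus(-R_2)$. An equivalence carries $R$ to $\pm R'$, so this isometry is not an equivalence.

**Example 5.2.** Take a problem with a half-line block, whose variables are $(x_0,s_0)$. Replace this block by two half-line blocks in either of the following ways:

$$\mathcal F:\quad x_1+x_2=x_0,\ \ s_1=s_2=s_0;\qquad\qquad\mathcal F':\quad x_1'=x_2'=x_0,\ \ s_1'+s_2'=s_0 .$$

Apply Lemma 3.6 with $\rho_i=x_i/x_0$ on the two new blocks and $\rho_k=1$ on the others. This gives an isometry $\mathcal F\to\mathcal F'$ with $s_1'=s_0x_1/x_0$.

The derivative of $s_1'$ in the direction $(\Delta x_1,\Delta x_2)=(1,-1)$ is $s_0/x_0$. This ratio is not constant, because $x_0$ and $s_0$ vary independently and cannot both be constant. Hence the isometry is not affine.

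If the cone has a curved block, condition (C3) fails here. Indeed, $R(e_1-e_2)=e_1-e_2$ at every center, so $\pi_NRe_1=\pi_NRe_2$.

## 6 Conclusions and remarks

We have studied the metric in which kernel-based IPMs for SCO are gradient methods. All strictly feasible LO problems with the same number of variables are isometric. Over a non-polyhedral cone the metric is never flat. It determines the problem up to equivalence when the cone is irreducible and both objectives are nonconstant, and for almost all data with $1\le m<n$ in general.

These results concern the geometry of the method and do not change the iteration bound of [5]. Global rigidity does not involve the KF. The local statement of Theorem 4.5 holds, with the same proof, for every $C^3$ KF with $\psi'''(1)\ne0$.

For reducible cones, conditions (C1)–(C3) are sufficient, but we have not classified the non-rigid problems. It would be interesting to know whether all isometries are generated by equivalences, by duality in a direct summand, and by the rescalings of Lemma 3.6.
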